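# AnonGDA: Linear Speedup with Anonymous Clients in Federated Min-Max Learning Takes Three Local Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-device federated learning is meant to run on clients that keep no state and carry no identifier. We ask whether such clients allow convergence rates that do not depend on data heterogeneity when gradients are noisy and participation is partial. A rate of this kind was claimed for the stateless option of SAGDA, but the claim is false.

Suppose that each round draws $m$ of $M$ anonymous clients independently, and each evaluates $K$ stochastic gradients of variance $\sigma^2$. For $M$ at least logarithmically large, we prove that estimating the global gradient to accuracy $\rho$ takes $\tilde\Theta\big(M^2(1+K^{-1}(\sigma/\rho)^{2+2/K^\circ})\big)$ client visits, where $K^\circ$ is the largest odd integer not exceeding $K$. This gives a sharp threshold for nonconvex-PL min-max learning. For $K\le2$, every algorithm needs $\Omega(M^2/(m\epsilon^4))$ rounds. For $K\ge3$, our algorithm AnonGDA needs only $\mathcal O(1/(mK\epsilon^4))$ rounds as $\epsilon\to0$, with a constant independent of $M$ and of the heterogeneity. With larger $K$ it keeps this linear speedup, up to logarithms, while using $\tilde{\mathcal O}((1+\sqrt M/m)\epsilon^{-2})$ rounds.

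## 1 Introduction

Adversarial training, robust learning and AUC maximization are min-max problems whose data often live on many devices. Only a few devices are available in any round. If their data differ, the sampled gradients are a poor estimate of the global gradient, and more local work does not reduce this sampling error.

Yang, Liu, Zhang and Liu [1] proposed SAGDA to remove the error. Their goal was $\mathcal O(\epsilon^{-2})$ communication rounds, with linear speedup in the cohort size $m$ and the local work $K$, and with no bounded gradient dissimilarity (BGD) assumption. Option I of SAGDA stores a control variate on every client. Cross-device clients, however, are stateless and cannot be indexed [2]. Option II was designed for them, and the same guarantee was stated for it. That guarantee fails whenever $m<M$ (Proposition 1), so the question behind it is still open: *can stateless clients without identifiers achieve linear speedup and $\epsilon^{-2}$ communication complexity under arbitrary heterogeneity?*

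The difficulty is statistical. The server must give each client weight $1/M$, but it can recognize a client only from noisy gradients. We show that the answer depends on how many gradients it sees per visit. Our contributions are as follows.

- **The price of anonymity.** We determine, up to logarithms, how many anonymous visits are needed to estimate the global gradient (Theorems 1 and 3). The exponent of the inverse accuracy is $4,4,\frac83,\frac83,\frac{12}5,\dots$ for $K=1,2,3,4,5,\dots$. The lower bound holds for all algorithms and applies to finding stationary points.

- **A threshold at three samples.** A heterogeneity-free asymptotic complexity $\mathcal O(1/(mK\epsilon^4))$, with a constant independent of $M$, is attainable if and only if $K\ge3$ (Corollary 2).

- **Communication complexity.** At high accuracy, AnonGDA attains linear speedup in $\tilde{\mathcal O}((1+\sqrt M/m)\epsilon^{-2})$ rounds (Corollary 1). This is the dependence on $M$ of the best finite-sum methods that do know the indices.

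**Table 1.** Rounds to reach $\|\nabla\Phi\|\le\epsilon$ with partial participation, for small $\epsilon$ and fixed smoothness, PL constant, initial gap and noise. Here $\sigma_G$ is the BGD constant.

| Method | BGD assumption | Anonymous and stateless? | Communication complexity |
|---|---|---|---|
| FSGDA [1], Fed-Norm-SGDA [10], large $K$ | Needed | Yes | $\mathcal O(\sigma_G^2/(m\epsilon^4))$ |
| SAGDA Option I [1], large $K$ | Not needed | No | $\mathcal O(\epsilon^{-2})$ for fixed $M/m$ |
| SAGDA Option II [1] | Needed (Prop. 1) | Yes | No uniform guarantee without BGD |
| **Any algorithm**, $K\le2$ | Not assumed | Yes | $\Omega(M^2/(m\epsilon^4))$ |
| **AnonGDA**, fixed $K\ge3$ | Not needed | Yes | $\mathcal O(1/(mK\epsilon^4))$ |
| **AnonGDA**, large $K$ | Not needed | Yes | $\tilde{\mathcal O}((1+\sqrt M/m)\epsilon^{-2})$ |

Section 2 discusses earlier work. Section 3 gives the model, the algorithms and the bounds, and Section 4 concludes. The main proofs are in Appendix A.

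## 2 Related work

**1) Federated Learning:** SCAFFOLD [4] removes the sampling error of FedAvg [3] by using client state. FedVARP [5] does so with a server table indexed by client. Stateless variance-reduced methods [6, 7] retain a dissimilarity constant under partial participation. With known indices, $\sqrt M\epsilon^{-2}$ is the optimal order of component evaluations for nonconvex finite sums [14, 15], and noisy gradients require order $\sigma^2\epsilon^{-4}$ evaluations [16].

**2) Min-max Optimization:** Federated descent ascent for nonconvex-PL problems is analyzed under BGD in [8, 9, 10, 11]. SPIDER-GDA [12] obtains the $\sqrt M$ dependence for indexed finite sums. The optimal deterministic dependence on the condition number is established in [13].

**3) Learning without Indices:** The closest work is by Arjevani, Daniely, Jegelka and Lin [17]. For exact oracles they identify an $M^2$ cost of missing indices, and they recover full gradients by rounding empirical frequencies to multiples of $1/M$. We use their rounding idea. Their method recognizes equal replies, which noise destroys. Grouped samples are known to govern the identifiability of mixtures [18, 19]. Our question is different: the mean is always identifiable, but we need an error bound that is uniform in the spread of the components.

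We also use exponentially shifted clustering [21], medians in metric spaces [22], moment matching [20] and nested variance reduction [23]. Refreshing an estimate according to the distance travelled also appears in [24].

## 3 Problem statement and algorithm design

Write $z=(x,y)$. The problem is
$$\min_x\max_y f(x,y),\qquad f=\frac1M\sum_{i=1}^M f_i,\qquad \Phi(x)=\max_y f(x,y),$$
over Euclidean spaces of arbitrary dimension, with $M\ge2$. Our assumptions are those of [1].

**Assumption 1** (Smoothness). Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2** (PL Condition). $\Phi$ is finite, and $\|\nabla_yf(x,y)\|^2\ge2\mu(\Phi(x)-f(x,y))$ for all $x,y$. We put $\kappa=L/\mu\ge1$.

**Assumption 3** (Stochastic Gradients). A call to client $i$ at $z$ uses a fresh sample. It returns a vector with mean $\nabla f_i(z)$ and total variance at most $\sigma^2$.

The initial point satisfies $[\Phi(x_0)-\inf\Phi]+[\Phi(x_0)-f(z_0)]\le\Delta$. The server knows $M,L,\mu,\sigma,\Delta$. Nothing is assumed about $\nabla f_i-\nabla f$.

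**Definition 1** (Anonymous Algorithm). Each round consists of $m\le M$ *visits* by independent uniformly random clients, whose indices are not revealed. During a visit the algorithm may call that client at most $K$ times, at any adaptively chosen points. The server sees the replies and has unlimited memory and computation.

Thus a client accesses its data only through the oracle and remembers nothing between visits. In [1] the cohort is drawn without replacement. The two schemes coincide for $m=1$, and our upper bounds hold for both.

**Definition 2** (Complexity). $T^*(\epsilon)$ is the least number of rounds in which some anonymous algorithm, on every instance, outputs $x$ with $\|\nabla\Phi(x)\|\le\epsilon$ with probability at least $2/3$.

The letters $c,C$ denote positive absolute constants. A tilde hides powers of logarithms of $M$, $\kappa$, $L\Delta/\epsilon^2$ and the ratio of $\sigma$ to the target accuracy.

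We first explain why a new algorithm is needed.

**Proposition 1.** *The bound stated for Option II in [1, Theorem 1] fails for every $m<M$.*

*Proof.* Take $\sigma=0$ and $f_i=x^2/2+b_ix-y^2/2$, where $\sum_ib_i=0$ and $b\ne0$. Let $b_{S}$ be the cohort average. The corrected local gradient of Option II at $x$ is $x+b_S$. After $K$ local steps and aggregation,
$$x_{t+1}=x_t-\gamma(x_t+b_{S}),\qquad \gamma=\eta_{x,g}\big(1-(1-\eta_{x,l})^K\big).$$
Therefore $\mathbb E\,\Phi'(x_{t+1})^2\ge\gamma^2\mathbb Eb_S^2$. Scaling $b$ makes this arbitrarily large and leaves the claimed bound unchanged. ∎

The proof in [1] bounds the error of the cohort gradient by the oracle variance alone, which omits the variance of client sampling.

### 3.1 Anonymous averaging

Let $K^\circ$ be the largest odd integer at most $K$, and define
$$A(\rho)=M^2\left(1+\frac1K\Big(\frac\sigma\rho\Big)^{2+2/K^\circ}\right).$$
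The *median* of $2r-1$ vectors is the one among them that centers the smallest ball containing $r$ of them.

Algorithm 1 cuts gradient space into random cells, so that no client's true gradient lies near a boundary. The fraction of clients in a cell is a multiple of $1/M$, so rounding recovers it exactly. The cell center then serves as a control variate.

> **Algorithm 1: One trial of Average$(z,\rho)$.**
>
> Let $k$ be the largest odd integer at most $\min\{K,2+\log(2+\sigma/\rho)\}$. Set
> $$\tau=\max\{\rho,\sigma/\sqrt{\lfloor K/k\rfloor}\},\quad n=\lceil2M\log(100M)\rceil,\quad\lambda=1+\log(100n),$$
> $$g=6\tau(10^4\lambda\tau/\rho)^{1/k},\quad R=200Mg,\quad N=\lceil1600\lambda^2R^2/\rho^2\rceil.$$
>
> **Client:** Make $K$ calls at $z$. Return their mean $X$, and the median $U$ of the means of $k$ disjoint groups of size $\lfloor K/k\rfloor$.
>
> **Server:**
> 1. Let $c_1,\dots,c_n$ be the values $U$ from $n$ visits.
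> 2. Draw independent $E_j\sim\mathrm{Exp}(1)$. Define the label $a(u)=\arg\min_j(\|u-c_j\|-RE_j)$.
> 3. Take $N$ new visits. Let $\hat w_j$ be the frequency of $a(U)=j$, rounded to the nearest multiple of $1/M$.
> 4. Output $\sum_j\hat w_jc_j$ plus the average of $X-c_{a(U)}$ over these visits.

The procedure Average returns the median of $\mathcal O(\log(1/\delta))$ independent trials, each run with accuracy $\rho/3$.

**Theorem 1** (Anonymous Averaging). *Under Assumption 3, for every $K\ge1$ and $\delta\le1/2$, Average estimates $\nabla f(z)$ within $\rho$ with probability at least $1-\delta$. It uses $\tilde{\mathcal O}(A(\rho)\log(1/\delta)/m)$ rounds.*

Here is where the exponent comes from when $K$ is small. Two clients at distance $g$ are confused when a majority of $K^\circ$ replies err by about $g$. This can have probability of order $(\sigma/g)^{K^\circ+1}$, and each confusion costs $g$. The bias is below $\rho$ only for $g\gtrsim\sigma(\sigma/\rho)^{1/K^\circ}$. A line of $M$ clients at this spacing cannot be cut anywhere, and averaging over it takes $(Mg/\rho)^2$ visits.

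### 3.2 The anonymous gradient descent ascent (AnonGDA) algorithm

Calling Average at every step would be too expensive. However, the differences $\nabla f_i(z)-\nabla f_i(z')$ have norm at most $L\|z-z'\|$ whatever the heterogeneity. For $K\ge2$, one visit gives a *difference sample* by spending $\lfloor K/2\rfloor$ calls at each of $z$ and $z'$. We write Diff$(z,z')$ for a procedure that estimates $\nabla f(z)-\nabla f(z')$.

> **Algorithm 2: AnonGDA.**
>
> Set $\rho=\epsilon/(50\kappa)$, $S=\lceil L\Delta/\rho^2\rceil$, $s=1+\sigma/(\rho\sqrt K)$, and $r_j=2^js\rho/L$ for $0\le j\le J$. Average and Diff are run with accuracy $\rho'=\rho/(J+1)$.
>
> For $t=0,\dots,S-1$:
> 1. For $j=J,\dots,0$: if the anchor $a_j$ is undefined or $\|z_t-a_j\|>r_j$, set $a_j=z_t$ and refresh its estimate,
> $$G_J=\mathrm{Average}(z_t),\qquad G_j=G_{j+1}+\mathrm{Diff}(z_t,a_{j+1})\quad(j<J).$$
> 2. Let $(G_x,G_y)$ be $G_0$ plus the mean of $\lceil7s^2\rceil$ difference samples for $(z_t,a_0)$.
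> 3. Set $x_{t+1}=x_t-G_x/(18\kappa^2L)$ and $y_{t+1}=y_t+G_y/(2L)$.
>
> Output $x_t$ for a uniformly random $t<S$. Abort if the round budget of Theorem 2 is exceeded.

There are two versions.

- **Plain.** Diff is a median of means of difference samples, and $J\ge0$ is the least integer with $2^Js\ge\sqrt{A(\rho)}$. Each message contains at most two vectors.
- **Stratified.** Diff may also sort visits into strata by their replies at selected past points (Appendix A.3). Here $J\ge0$ is the least integer with $2^Js\ge M^2$. Messages may contain $\tilde{\mathcal O}(M)$ vectors.

**Theorem 2** (Convergence of AnonGDA). *Let Assumptions 1–3 hold and let $\epsilon^2\le L\Delta$. Write $A=A(\epsilon/\kappa)$, and note that $S=\Theta(\kappa^2L\Delta/\epsilon^2)$. With probability at least $2/3$, AnonGDA outputs an $\epsilon$-stationary point within the following number of rounds.*

*(a) For the plain version and any $K\ge2$:*
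$$\underbrace{C\,\frac{\kappa^4L\Delta\sigma^2}{mK\epsilon^4}}_{\text{statistical cost}}+\tilde{\mathcal O}\bigg(\underbrace{\frac Am}_{\text{anonymity}}+\underbrace{S\Big(1+\frac{\sqrt A}m\Big)}_{\text{tracking}}\bigg).$$

*(b) For the stratified version and $K\ge K_0$, where $K_0=\tilde{\mathcal O}(M)$:*
$$\tilde{\mathcal O}\bigg(\frac{\kappa^4L\Delta\sigma^2}{mK\epsilon^4}+\frac{A+M^6}m+S\Big(1+\frac{\sqrt M}m\Big)\bigg).$$

At high accuracy the two parts together cover all $K\ge3$.

**Corollary 1** (Communication Complexity). *Fix $M,L,\mu,\Delta$ and $\sigma>0$. For all sufficiently small $\epsilon$, uniformly in $m\le M$ and $K\ge3$,*
$$T^*(\epsilon)=\tilde{\mathcal O}\left(\frac{\kappa^2L\Delta}{\epsilon^2}\Big(1+\frac{\sqrt M}m+\frac{\kappa^2\sigma^2}{mK\epsilon^2}\Big)\right).$$

*Proof.* For $K\ge3$ and small $\epsilon$ we have $A\le CM^2s^2(\sigma/\rho)^{2/3}\le Ss^2$ and $M^6\le S$. If $K\ge K_0$, apply (b). Otherwise $s\ge\sigma/(\rho\sqrt{K_0})$, so $\sqrt A\le s^2$ for small $\epsilon$, and (a) applies. ∎

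For $K\asymp\kappa^2\sigma^2/((m+\sqrt M)\epsilon^2)$, this gives $T=\tilde{\mathcal O}((1+\sqrt M/m)\epsilon^{-2})$ rounds and $KT=\tilde{\mathcal O}(1/(m\epsilon^4))$ samples per cohort slot. The plain version with $K\asymp\kappa^2\sigma^2/(M^2\epsilon^2)$ attains the same sample bound in $\tilde{\mathcal O}(M^2/(m\epsilon^2))$ rounds.

### 3.3 A lower bound for all anonymous algorithms

The term $A/m$ is necessary, including its dependence on $\kappa$.

**Theorem 3** (Price of Anonymity). *Let $\kappa\ge2$, $\epsilon^2\le cL\Delta$ and $\rho=2\epsilon/\kappa$.*

*(a) For all $M\ge2$ and $K\ge1$, we have $mT^*(\epsilon)=\tilde\Omega\big(M^2(1+\sigma^2/(K\rho^2))\big)$.*

*(b) If $M\ge K+3$ and $\sigma/\rho\ge C^K$, then $mT^*(\epsilon)\ge cK^{-4}M^2(\sigma/\rho)^{2+2/K^\circ}$.*

*Hence $T^*(\epsilon)=\tilde\Omega(A(\epsilon/\kappa)/m)$ whenever $M\ge3+\min\{K,\log(\sigma/\rho)\}$. The same bounds hold for estimating $\nabla f(z)$ within $\rho$. The hard instances have scalar $x$ and $y$ and are strongly concave in $y$.*

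**Corollary 2** (Three Samples Are Necessary and Sufficient). *Let $M\ge5$, $\kappa\ge2$ and $\sigma>0$. Then*
$$\liminf_{\epsilon\to0}\epsilon^4T^*(\epsilon)\ge c\,\frac{\kappa^4M^2\sigma^4}{m}\quad(K\le2),\qquad\limsup_{\epsilon\to0}\epsilon^4T^*(\epsilon)\le C\,\frac{\kappa^4L\Delta\sigma^2}{mK}\quad(K\ge3).$$

*Proof.* The first bound is Theorem 3(b) with $K^\circ=1$. For $K\ge3$ we have $A=\mathcal O(\epsilon^{-8/3})$, so all terms of Theorem 2(a) after the first are $\tilde{\mathcal O}(\epsilon^{-10/3})$. ∎

Suppose, for example, that $m=M/10$. With two samples per visit, the number of rounds grows at least linearly in the population size. With three, the leading term decreases as $1/M$. For $K=2$, Theorem 2(a) also shows that the order $M^2/(m\epsilon^4)$ is tight up to logarithms.

## 4 Conclusion

Stateless, anonymous clients can achieve linear speedup and $\tilde{\mathcal O}(\epsilon^{-2})$ communication complexity under arbitrary heterogeneity. They must pay for one anonymous gradient estimate, whose cost we determined up to logarithms. That cost is of lower order exactly when a visit provides at least three samples.

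Some questions remain. We do not claim optimality of the term $M^6$, of the message size in the stratified version, or of the dependence on $\kappa$ outside $A$. The exact optimization rate for $K=1$ is not determined. Our lower bounds assume independent draws. Without replacement and with $m\ge2$, knowing that cohort members are distinct gives extra information, and the exponents may differ.

## A Proof

### A.1 Proof for anonymous averaging

**Lemma 1** (Medians; see [22]). *Let $k=2r-1$, and let $Y_1,\dots,Y_k$ be independent with $\Pr(\|Y_j-b\|>t)\le p$. Their median $U$ satisfies $\Pr(\|U-b\|>3t)\le(4p)^r$.*

*Proof.* Except with probability $2^kp^r$, at least $r$ of the vectors lie within $t$ of $b$. In that case the ball defining $U$ has radius at most $2t$. It contains one of those vectors because $2r>k$. ∎

In particular, $\mathcal O(\log(1/\delta))$ repetitions turn failure probability $1/8$ into $\delta$, at the cost of tripling the error.

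**Proof of Theorem 1.** It suffices to show that one trial has error at most $\rho$ with probability at least $7/8$, and to count its visits.

Put $b_i=\nabla f_i(z)$. For a visit by client $i$, let $Y=\|U-b_i\|$. Chebyshev's inequality and Lemma 1 give
$$\Pr(Y\ge t)\le(6\tau/t)^{k+1},\qquad\mathbb EY^2\le72\tau^2.\tag{1}$$
The second bound follows by integration for $k\ge3$ and is immediate for $k=1$. Set $\beta=(6\tau/g)^{k+1}$. Then $\beta\le10^{-4}$ and $g\beta=6\rho/(10^4\lambda)$.

*Step 1: the cells are small.* For each $i$, a visit produces a center within $12\tau$ of $b_i$ with probability at least $3/(4M)$. So with probability at least $0.99$ every client has such a center. Also $\max_jE_j\le\lambda-1$ with probability at least $0.99$. On these events, since $12\tau\le R$,
$$\|u-c_{a(u)}\|\le\|u-b_i\|+\lambda R\qquad\text{for all }u,i.\tag{2}$$

*Step 2: clients are far from the boundaries.* Fix the centers. Let $2\gamma_i$ be the gap between the two smallest scores $\|b_i-c_j\|-RE_j$. The scores are $1$-Lipschitz in the point, so $a(u)=a(b_i)$ whenever $\|u-b_i\|<\gamma_i$.

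For every real $h$ we have $\Pr(E_j>h+2t/R)\ge e^{-2t/R}\Pr(E_j>h)$. Condition on the other shifts and sum over the winning index $j$. This gives $\Pr(\gamma_i\le t)\le2t/R$. Hence all $\gamma_i$ exceed $g$ with probability at least $0.99$. Moreover,
$$\mathbb E\big[(6\tau/\gamma_i)^{k+1};\gamma_i>g\big]\le\int_g^\infty\frac{(k+1)(6\tau)^{k+1}}{t^{k+2}}\cdot\frac{2t}R\,dt\le\frac{4g\beta}R .$$
Average over $i$ and apply Markov's inequality. Outside a further event of probability $0.01$, the chance $q$ that a visit by a uniform client $I$ has $a(U)\ne a(b_I)$ satisfies
$$q\le400g\beta/R=2\beta/M<1/(4M).\tag{3}$$
From now on fix centers and shifts with all these properties.

*Step 3: rounding is exact.* Let $w_j=|\{i:a(b_i)=j\}|/M$. The probability of label $j$ is within $q$ of $w_j$. The vector of empirical frequencies has total variance at most $1/N$, and $N\ge1600M^2$. So with probability at least $0.99$ every frequency is within $1/(4M)$ of its mean. By (3), $\hat w=w$ on this event.

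*Step 4: bias and variance.* Let $Z=X-c_{a(U)}$. Then
$$\mathbb EZ+\sum_jw_jc_j-\nabla f(z)=\mathbb E\big[c_{a(b_I)}-c_{a(U)}\big].$$
By (2), the vector in brackets has norm at most $2\lambda R+2Y$. It vanishes unless the labels differ, which requires $Y>g$. By (1), $\mathbb E[Y;Y>g]\le2g\beta$. The bias is therefore at most
$$2\lambda Rq+4g\beta\le804\lambda g\beta<\rho/2.$$
Also $\|Z\|\le\|X-b_I\|+2Y+\lambda R$ and $R\ge1200\tau$, so $\mathbb E\|Z\|^2\le4\lambda^2R^2$. The average of $N$ copies of $Z$ is thus within $\rho/2$ of its mean with probability at least $0.99$. The total failure probability is at most $0.06$.

*Step 5: cost.* A trial uses $\tilde{\mathcal O}(M^2(\tau/\rho)^{2+2/k})$ visits. If $\tau=\rho$, this is $\tilde{\mathcal O}(M^2)$. Otherwise $\rho<\tau\le\sigma$ and $\tau^2\le2k\sigma^2/K$. Either $k=K^\circ$, or $k\ge\log(2+\sigma/\rho)$ and $(\tau/\rho)^{2/k}\le C$. In both cases the cost is $\tilde{\mathcal O}(A(\rho))$. ∎

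### A.2 Proof for plain AnonGDA

Under Assumptions 1 and 2, $\Phi$ is $2\kappa L$-smooth, and $\nabla\Phi(x)=\nabla_xf(x,y^*)$ for every maximizer $y^*$ [25, Lemma A.5]. The distance from $y$ to the set of maximizers is at most $\|\nabla_yf(x,y)\|/\mu$ [26]. Hence
$$\|\nabla\Phi(x)-\nabla_xf(x,y)\|\le\kappa\|\nabla_yf(x,y)\|.\tag{4}$$

**Lemma 2** (Progress and Path Length). *Suppose the updates of Algorithm 2 use $(G_x,G_y)=\nabla f(z_t)+\xi_t$ with $\mathbb E\|\xi_t\|^2\le2\rho^2$. Let $\Lambda=(L/\rho)\sum_{t<S}\|z_{t+1}-z_t\|$. Then the output is $\epsilon$-stationary with probability at least $0.95$, and $\mathbb E\Lambda\le2S$.*

*Proof.* As in [1], we use a potential that combines $\Phi$ and $f$. Let $\mathcal L_t=2\Phi(x_t)-f(z_t)-\inf\Phi$, so that $\mathcal L_t\ge0$ and $\mathcal L_0\le\Delta$. Put $\eta_x=1/(18\kappa^2L)$ and $\eta_y=1/(2L)$. At $z_t$, write $p=\nabla\Phi$, $q=\nabla_yf$ and $w=p-\nabla_xf$. Smoothness gives
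$$\mathcal L_{t+1}-\mathcal L_t\le-\eta_x\langle p+w,G_x\rangle-\eta_y\langle q,G_y\rangle+\tfrac{\eta_x}4\|G_x\|^2+\tfrac{\eta_y}4\|G_y\|^2 .$$
Expand both inner products using $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$. Note that $p+w-G_x=2w-\xi_x$ and $\|p+w\|^2\ge\|p\|^2/2-\|w\|^2$. The right side is then at most
$$-\tfrac{\eta_x}4\big(\|p\|^2+\|G_x\|^2\big)-\tfrac{\eta_y}4\|G_y\|^2+\Big(\tfrac92\eta_x\|w\|^2-\tfrac{\eta_y}2\|q\|^2\Big)+\eta_x\|\xi_x\|^2+\tfrac{\eta_y}2\|\xi_y\|^2 .$$
The large bracket is nonpositive by (4). Summing over $t$,
$$\sum_{t<S}\mathbb E\Big[\frac{\|\nabla\Phi(x_t)\|^2}{72\kappa^2L}+\frac L2\|z_{t+1}-z_t\|^2\Big]\le\Delta+\frac{S\rho^2}{2L}\le\frac{3S\rho^2}{2L}.$$
The output therefore has $\mathbb E\|\nabla\Phi\|^2\le108\kappa^2\rho^2<0.05\epsilon^2$, and Markov's inequality gives the first claim. Cauchy–Schwarz gives $\mathbb E\Lambda\le\sqrt3S$. ∎

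**Proof of Theorem 2(a).** A difference sample for points at distance at most $r_j$ is unbiased. Its second moment is at most
$$L^2r_j^2+6\sigma^2/K\le7\cdot4^js^2\rho^2.\tag{5}$$
Levels are processed from the top, so a refresh at level $j<J$ has $\|z_t-a_{j+1}\|\le r_{j+1}$. By (5) and Lemma 1, it takes $\tilde{\mathcal O}(1+4^js^2/m)$ rounds. A refresh at level $J$ takes $\tilde{\mathcal O}(A/m)$ rounds, because $A(\rho/h)\le h^4A(\rho)$ for $h\ge1$. Choose the confidence levels so that, with probability at least $0.98$, all calls to Average and Diff succeed. There are at most $S(J+1)$ such calls.

Consider an auxiliary run with no round limit. It follows the algorithm until the first failed call, and from that moment uses exact gradients at no cost. Before a failure, induction on the level gives
$$\|G_j-\nabla f(a_j)\|\le(J-j+1)\rho'\le\rho.$$
Step 2 adds fresh mean-zero noise of variance at most $\rho^2$, by (5). Lemma 2 therefore applies to the auxiliary run.

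The path travels more than $r_j$ between two refreshes of level $j$. So level $j$ is refreshed at most
$$1+\Lambda/(2^js)\tag{6}$$
times. Since $A(\rho)\ge s^2$, we have $2^Js=\Theta(\sqrt A)$. The expected number of rounds is thus at most
$$S\big\lceil7s^2/m\big\rceil+\tilde{\mathcal O}\big(A/m+S+S\sqrt A/m\big).$$
Set the round budget to ten times this bound, which has the stated form. The real run fails with probability at most $0.02+0.05+0.1<1/3$. ∎

The proofs so far also hold when cohorts are drawn without replacement. The variance of a cohort sum can only decrease. In Step 1 of Appendix A.1, a cohort of size $m$ supplies a good center for client $i$ with probability at least $3m/(4M)$, which gives the same coverage bound.

### A.3 Proof for stratified AnonGDA

Noise may prevent the server from ever telling nearby clients apart. The next lemma shows that approximate recognition is enough. A potential argument keeps the calls needed for recognition within the budget of one visit.

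**Lemma 3** (Stratified Differences). *There is $K_0=\tilde{\mathcal O}(M)$ such that the following holds for $K\ge K_0$. Consider at most $S(J+1)$ adaptively chosen calls Diff$(z,z')$ with $L\|z-z'\|\le B:=2M^2\rho$. With probability at least $0.99$, all can be answered within $\rho'$, using $\tilde{\mathcal O}((M+s^2)/m)$ rounds per call and $\tilde{\mathcal O}(M^6/m)$ further rounds in total.*

*Proof.* Let $\delta$ be a sufficiently small inverse polynomial in $M$, $S$ and $1+\sigma/\rho$. For a large constant $C_1$, set
$$\ell=\log(1/\delta),\qquad V=C_1\ell^4s^2\rho^2,\qquad K_0=C_1\ell^2M.$$
A pair $(z,z')$ defines vectors $v_i=\nabla f_i(z)-\nabla f_i(z')$ of norm at most $B$. By Lemma 1, a visit can *measure* $v_i$ within $t$, with failure probability $\delta$, using $\mathcal O(\ell(1+\sigma^2/t^2))$ calls.

We analyze the coupled run in which each failed measurement is replaced by the true value. Every other exceptional event below will also have probability at most $\delta$. Until one occurs, the number of measurements and events is polynomial in $M$, $S$, $1+\sigma/\rho$ and $\ell$. A union bound then gives the stated probability.

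*Profiles and labels.* The server keeps a list of probes $(v^{(h)},D_h)$, initially empty. Each $v^{(h)}$ is specified by its pair of points, and $D_h>0$ is a scale. The profile of client $i$ is
$$u_i=\big(72\log_2(10M)\,v_i^{(h)}/D_h\big)_h .$$
Distances between profiles are the maximum over $h$ of the Euclidean distances. A visit measures its profile within $1$. We check below that this takes at most $K/2$ calls.

At the start, and after each change of the list, the server takes $C\ell M$ visits, so that every client appears. From the measured profiles it selects a maximal set of centers at pairwise distances greater than $4$. The label of a later visit is the center nearest to its measured profile. Two facts follow.

1. The client that produced a center always receives that label. Its measured profiles are within $2$ of that center and more than $2$ from all others. So every label $a$ has probability $p_a\ge1/M$.
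2. Every measured profile is within $6$ of some center, so a client's true profile is within $7$ of any label it receives. Clients that can share a label have profiles within $14$.

The server then uses $\mathcal O(\ell MB^2/\rho'^2)=\tilde{\mathcal O}(M^5)$ visits to estimate the $p_a$. Chernoff's bound gives
$$|\hat p_a-p_a|\le p_a\rho'/(6B)\quad\text{for all }a.\tag{7}$$

*The test.* Given a new pair with vectors $v_i$, take $N=\lceil C\ell M\rceil$ visits. Each client appears between $N/(2M)$ and $2N/M$ times. Each visit measures its profile, and also measures $v_i$ within $\sqrt V/4$. The latter takes at most $K/2$ calls.

For each $D\in\{\sqrt V,2\sqrt V,4\sqrt V,\dots\}$, form a graph on these visits. Join two visits if their measured profiles are within $16$ and their measured vectors differ by more than $D$. Take a maximal matching in each graph. If one of them has at least $NV/D^2$ edges, append the probe $(v,D)$, rebuild the labels and repeat the test. Otherwise the test passes.

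*Few probes are added.* Define
$$Z_i=\sum_{j=1}^M2^{-\|u_i-u_j\|/18}\in[1,M],\qquad\Psi=\frac1M\sum_i\log Z_i\in[0,\log M].$$
Appending a probe increases no $Z_i$. Let $\pi_i$ be the probability distribution obtained by normalizing the summands of $Z_i$, and let $F_i=\{j:\|v_j-v_i\|>D/4\}$.

Consider an edge between visits of clients $i$ and $i'$. We have $\|u_i-u_{i'}\|\le18$, so $\pi_i\le4\pi_{i'}$. We also have $\|v_i-v_{i'}\|>D/2$, so $F_i\cup F_{i'}$ contains all clients. Therefore $\pi_i(F_i)+4\pi_{i'}(F_{i'})\ge1$, and one endpoint, say $i$, has $\pi_i(F_i)\ge1/5$.

After the probe is appended, every $j\in F_i$ contributes at most $1/(10M)$ to $Z_i$. The new value of $Z_i$ is thus at most $0.8Z_i+0.1\le0.9Z_i$.

The matched edges are disjoint, and a client has at most $2N/M$ visits. So at least $\max\{1,MV/(2D^2)\}$ clients have this decrease, and $\Psi$ drops by at least $0.1\max\{1/M,V/(2D^2)\}$. Over the entire run,
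$$\#\text{probes}\le10M\log M,\qquad\sum_hD_h^{-2}\le\frac{20\log M}V .$$
Measuring a profile therefore takes $\mathcal O\big(\ell M\log M+\ell\sigma^2\log^3M/V\big)$ calls. This is at most $K/2$ when $C_1$ is large. All rebuilds and failed tests together take $\tilde{\mathcal O}(M^6/m)$ rounds.

*A passed test certifies small variance.* Fix $D$. The endpoints of the maximal matching cover all edges, and there are fewer than $2NV/D^2$ of them. Call a client *bad* if all its visits are endpoints. At most a fraction $4V/D^2$ of the clients are bad.

Take two distinct clients that are not bad and can share a label. They have nonadjacent visits whose measured profiles are within $16$. Hence $\|v_i-v_{i'}\|\le2D$.

Now draw a label $a$ with probability $p_a$, and draw $I,I'$ independently from the law of the client given $a$. Each of $I,I'$ is uniform on $[M]$, so
$$\Pr(\|v_I-v_{I'}\|>2D)\le8V/D^2.$$
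Since $\|v_I-v_{I'}\|\le2B$, summing over the $\mathcal O(\log M)$ scales $D<B$ gives
$$\mathbb E\operatorname{Var}(v_I\mid a)=\tfrac12\mathbb E\|v_I-v_{I'}\|^2=\mathcal O(V\log M).\tag{8}$$

*The estimate.* Take $N'$ fresh visits. Each obtains its label and uses its remaining calls to form an unbiased estimate $X$ of $v_i$, with variance $\mathcal O(\sigma^2/K)$. Output $\sum_a\hat p_a\bar X_a$, where $\bar X_a$ is the mean over visits with label $a$, or zero if there are none.

If $N'\ge C\ell M$, every label receives at least $N'p_a/2$ visits. Condition on the labels. By (7), the mean of the output is within $\rho'/6$ of $\sum_ap_a\mathbb E[v_I\mid a]=\frac1M\sum_iv_i$. Since $\hat p_a\le2p_a$, equation (8) bounds its variance by
$$\frac8{N'}\sum_ap_a\operatorname{Var}(X\mid a)=\mathcal O\Big(\frac{V\log M}{N'}\Big).$$
So $N'=\tilde{\mathcal O}(M+s^2)$ gives error at most $\rho'/3$ with probability at least $7/8$. The median of $\mathcal O(\ell)$ repetitions has error at most $\rho'$, except with probability $\delta$. ∎

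**Proof of Theorem 2(b).** If $J=0$, Diff is never called. Otherwise $Lr_J\le2M^2\rho$, so Lemma 3 applies. At each level $j<J$, use the cheaper of the plain and stratified procedures. We have
$$\frac{\min\{4^js^2,\ M+s^2\}}{2^js}\le\sqrt{M+s^2}.$$
By (6), these levels cost $\tilde{\mathcal O}\big((M^6+s^2)/m+\Lambda(1+\sqrt{M+s^2}/m)\big)$ rounds.

Since $K\ge K_0\ge\log(2+\sigma/\rho)$, we have $A=\Theta(M^2s^2)$. Level $J$ therefore costs
$$\tilde{\mathcal O}\big((1+\Lambda/M^2)A/m\big)=\tilde{\mathcal O}\big((A+\Lambda s^2)/m\big)$$
rounds. The rest of the proof of part (a) is unchanged, with a violation of Lemma 3 counted as a failed call. ∎

Part (b) transfers to sampling without replacement by simulation. The server draws $m$ independent uniform numbers from $[M]$ and assigns the distinct numbers to distinct cohort members at random. Each member serves one visit for each occurrence of its number. These visits are independent and uniform. Since $m\le M$, with high probability no member serves more than $\mathcal O(\ell)$ visits in any round. The budget per visit thus shrinks only by a logarithmic factor.

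### A.4 Proof for the lower bound

A *population* is a list of $M$ laws on $\mathbb R$, each of variance at most $\sigma^2$. Its *mean* is the average of their means. Its *visit law* is the average of their $K$-fold products.

**Lemma 4** (Reduction to Testing). *Suppose two populations have visit laws $Q,Q'$, and their means differ by an amount in $[3\rho,36\rho]$. Then $N=mT^*(\epsilon)$ satisfies $\mathrm{TV}(Q^{\otimes N},Q'^{\otimes N})\ge1/3$.*

*Proof.* Translate both populations so that the first has mean zero. Give client $i$ the sample loss
$$\tfrac L2xy-\tfrac\mu2y^2+\xi y,$$
where $\xi$ has the $i$-th law. Assumptions 1–3 hold because $\kappa\ge2$. If the population mean is $b$, then
$$\Phi(x)=\frac{(Lx/2+b)^2}{2\mu},\qquad\Phi'(x)=\frac\kappa2\Big(\frac{Lx}2+b\Big).$$
The initial gap at $z_0=0$ is $b^2/\mu\le(36\rho)^2/\mu$, which is at most $\Delta$ when $\epsilon^2\le cL\Delta$.

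An $\epsilon$-stationary point determines $b$ within $\rho$, and so does a $\rho$-accurate gradient estimate. Either one distinguishes the populations. Finally, any adaptive run can be simulated from the $K$ values of $\xi$ in each of its $N$ independent visits. ∎

We cannot move a fraction of a client from one place to another. The next lemma imitates such a move, up to moments of order $k$, by slightly displacing $k$ whole clients.

**Lemma 5** (Fractional Transport). *In each case below there are points $\theta_1(t),\dots,\theta_k(t)\in[0,1]$, defined for $0\le t\le t_*$, such that every polynomial $p$ of degree at most $k$ satisfies*
$$\sum_j\big[p(\theta_j(t))-p(\theta_j(0))\big]=t\,[p(1)-p(0)].\tag{9}$$

*(i) Any $k\ge2$, with $t_*=1/(32k^4)$.*

*(ii) $k=2r$ and $0<\alpha\le1/4$, with $t_*=(\alpha/100)^r$. Here all points lie within $2\alpha$ of $\{0,1\}$.*

*Proof.* Suppose that every $\theta$ with $\|\theta-\theta(0)\|_\infty\le\eta$ has distinct entries in $[0,1]$, and that its Lagrange basis polynomials $l_j(\cdot\,;\theta)$ are bounded by $H$ on $[0,1]$. Then the solution of
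$$\dot\theta_j=\int_0^1l_j(u;\theta)\,du$$
exists and stays in this cube for $t\le\eta/H$. Since $\deg p'\le k-1$, we have $\sum_jp'(\theta_j)\dot\theta_j=\int_0^1p'$. This proves (9). It remains to choose $\theta(0)$, $\eta$ and $H$.

(i) Use the $k$ Chebyshev nodes of $[0,1]$, with $\eta=1/(8k^3)$. They are at distance at least $1/(4k^2)$ from the endpoints, and their Lebesgue constant is at most $2k$. Markov's polynomial inequality gives $\|p'\|_\infty\le2k^2\|p\|_\infty$ for $\deg p<k$ [27]. For such $p$ and any $\theta$ in the cube,
$$\|p\|_\infty\le2k\max_j|p(\theta_j)|+\tfrac12\|p\|_\infty .$$
Hence the entries of $\theta$ are distinct, and $H=4k$ works.

(ii) Use the nodes $j\alpha/r$ and $1-j\alpha/r$ for $1\le j\le r$, with $\eta=\alpha/(4r)$. Points at opposite ends stay at least $1/3$ apart. The product of the distances from the $j$-th point to the others at its own end is at least
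$$\Big(\frac\alpha{2r}\Big)^{r-1}(j-1)!\,(r-j)!\ge\Big(\frac\alpha{4r}\Big)^{r-1}(r-1)!\ge\Big(\frac\alpha{11}\Big)^{r-1}.$$
So $H=3^r(11/\alpha)^{r-1}$ works, and $\eta/H=\alpha^r/(12r\cdot33^{r-1})\ge(\alpha/100)^r$. ∎

**Proof of Theorem 3.** We place many copies of Lemma 5 along a line. Their effects on the mean add up, while their effects on the visit law nearly cancel.

*The common construction.* Let $P_u$ be a family of laws with mean $gu$, and let $Q_u=P_u^{\otimes K}$. Suppose $k\ge2$ and $M\ge k+2$. Put $n=\lfloor(M-1)/(k+1)\rfloor$, so that $M/(3k)\le n\le M/k$. Set $t=36k\rho/g$, assume $t\le t_*$, and define
$$t_h=\frac tn\min\{h+1,\ n-h\},\qquad-1\le h\le n.$$

Both populations have one client with law $P_h$ for each $h=0,\dots,n$. For each $h=0,\dots,n-1$, they also have $k$ clients indexed by $j$. These have laws $P_{h+\theta_j(0)}$ in the first population and $P_{h+\theta_j(t_h)}$ in the second. Any remaining clients have law $P_0$.

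By (9) with $p(\theta)=\theta$, the means differ by $g\sum_ht_h/M$. Since $tn/4\le\sum_ht_h\le tn$, this difference lies in $[3\rho,36\rho]$. Let $Q,Q'$ be the two visit laws, and define
$$\tilde Q=Q+\frac1M\sum_{h=0}^{n-1}t_h(Q_{h+1}-Q_h)=Q+\frac1M\sum_{h=0}^n(t_{h-1}-t_h)Q_h .$$
We have $|t_{h-1}-t_h|\le t/n\le1$ and $Q\ge\frac1M\sum_hQ_h$. So $\tilde Q$ is a probability law with $|d\tilde Q/dQ-1|\le t/n$. Pinsker's inequality and $\mathrm{KL}\le\chi^2$ give
$$\mathrm{TV}(Q^{\otimes N},\tilde Q^{\otimes N})\le\sqrt N\,\frac tn\le\frac{108k^2\rho\sqrt N}{Mg}.\tag{10}$$

*Part (b).* Let $r=\lceil K/2\rceil$ and $k=2r$, so that $K^\circ=2r-1$. Use Lemma 5(ii). For an integer $h$ and $\theta\in[0,1]$, let $P_{h+\theta}$ be the law of $g(h+\mathrm{Bernoulli}(\theta))$, with $g=\sigma/\sqrt{2\alpha}$. Every client then has variance at most $2\alpha g^2=\sigma^2$.

Choose $\alpha$ so that $t=t_*$, that is,
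$$\alpha^{r-1/2}=36\sqrt2\,k\,100^r\rho/\sigma .$$
The hypothesis $\sigma/\rho\ge C^K$ ensures $\alpha\le1/4$. This choice gives $g\ge c\,\sigma(\sigma/\rho)^{1/K^\circ}$.

The measure $Q_{h+\theta}$ is a polynomial in $\theta$ of degree $K\le k$. By (9), $Q'=\tilde Q$ exactly. Lemma 4 and (10) now give
$$N\ge\frac{cM^2g^2}{k^4\rho^2}\ge cK^{-4}M^2(\sigma/\rho)^{2+2/K^\circ}.$$

*Part (a).* Put $g=\sigma/\sqrt K$. We start with two elementary bounds.

First, take noiseless clients with values in $\{0,3M\rho\}$. Let $\lfloor M/2\rfloor$ of them have the larger value in one population, and one more in the other. The visit laws have $\chi^2$ divergence $\mathcal O(M^{-2})$, so $N\ge cM^2$. This is the noiseless obstruction discussed in [17].

Second, take all clients with law $\mathcal N(0,\sigma^2)$ in one population and $\mathcal N(3\rho,\sigma^2)$ in the other. This gives $N\ge cg^2/\rho^2$.

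Let $k=\lceil C\log(2+Mg/\rho)\rceil$. If $g/\rho<1152k^5$, the first bound proves (a). If $M<k+2$, the two bounds together prove it. We may also assume $N\le M^2g^2/\rho^2$, since otherwise (a) already holds.

In the remaining case use Lemma 5(i), for which $t\le t_*$, and take $P_u=\mathcal N(gu,\sigma^2)$. The sample mean is sufficient, so we may replace $Q_u$ by $\mathcal N(u,1)$. Expand the density of $Q_{h+\theta}$ in $\theta$ to degree $k$. The $j$-th derivative of the standard normal density has $L^1$ norm at most $\sqrt{j!}$. So for $\theta\in[0,1]$ the remainder has $L^1$ norm at most $1/\sqrt{(k+1)!}$.

By (9), the polynomial parts cancel in $Q'-\tilde Q$. At most $n(2k+1)\le2M$ remainders are left, each with weight at most $1/M$. Hence
$$\mathrm{TV}(Q'^{\otimes N},\tilde Q^{\otimes N})\le\frac N{\sqrt{(k+1)!}}\le\frac16,$$
by the choice of $k$. Lemma 4 and (10) give $N\ge cM^2g^2/(k^4\rho^2)$, which proves (a).

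*Combining the parts.* We may take $C\ge3$ in (b). If $\sigma/\rho<C^K$, then $(\sigma/\rho)^{2/K^\circ}\le C^4$, and (a) gives $N=\tilde\Omega(A(\rho))$. Otherwise $K\le\log(\sigma/\rho)$. The hypothesis on $M$ then reads $M\ge K+3$, the factor $K^4$ is polylogarithmic, and (b) gives the same conclusion. Finally, $A(\rho)=\Theta(A(\epsilon/\kappa))$. ∎
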